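# The exact radius of stability of error bounds for conic subsmooth inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local error bound of a conic inequality $F(x)\le_C F(\bar x)$ between arbitrary Banach spaces, under calm perturbations within the class of $w$-quasi-subsmooth functions. For $F$ in this class and calm at $\bar x$, we compute the radius of stability for every closed convex cone $C$ other than the whole space. If $C$ is sequentially normally compact, the radius is the distance from the origin to the boundary of the subdifferential, and calmness is not needed. For all other cones, the radius is the reciprocal of the strong error bound modulus. This identifies exactly the cones for which the boundary criterion of Zheng and Ng characterizes persistence of the error bound. For cones with nonempty interior, rank-one linear perturbations give the same radius for boundedness of the moduli.

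**Mathematics Subject Classification.** 49J52, 49J53, 90C31.

**Keywords.** Conic inequality; error bound; radius of stability; quasi-subsmoothness; sequential normal compactness.

## 1. Introduction

A lower semicontinuous function $f$ on a Banach space has a local error bound at $\bar x$ when, near $\bar x$, the distance to $\{f\le f(\bar x)\}$ is at most a multiple of $[f(x)-f(\bar x)]_+$. The subject goes back to Hoffman [7], and its perturbation theory to Luo and Tseng [11]. For convex $f$, stability of the error bound is governed by the condition $0\notin\operatorname{bd}\partial f(\bar x)$ [13], and the radius of stability is $d(0,\operatorname{bd}\partial f(\bar x))$ [9]. See [14] for primal criteria and [18] for quasi-subsmooth functions.

Let $X\ne\{0\}$ and $Y$ be real Banach spaces and let $C\ne Y$ be a closed convex cone in $Y$. For $F:X\to Y^\bullet:=Y\cup\{\infty_Y\}$ and $\bar x\in\operatorname{dom}F$, consider
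$$F(x)\le_C F(\bar x),\tag{CIE}$$
with solution set $S(F)$. The error bound modulus $\tau(F)$ is the infimum of all $\tau>0$ such that
$$d(x,S(F))\le\tau\,d(F(x)-F(\bar x),-C)\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$
The error bound is called *strong* if $\tau(F)<\infty$ and $\bar x$ is isolated in $S(F)$.

Perturbations are measured by $\|G-F\|_{\bar x}$. This is the infimum of all $\ell>0$ such that, near $\bar x$, the domains of $F$ and $G$ agree and on them
$$\|G(x)-G(\bar x)-F(x)+F(\bar x)\|\le\ell\|x-\bar x\|.$$

Zheng and Ng [16, Thm. 4.7] proved that $0\notin\operatorname{bd}\partial_CF(\bar x)$ if and only if $\tau(G)$ is bounded over all $w$-quasi-subsmooth $G$ close to $F$ (the definitions are recalled below). They assumed that $X,Y$ are Asplund, that $\operatorname{int}C\neq\emptyset$, and that $F$ is Lipschitz and quasi-subsmooth on a neighborhood of $\bar x$. For $C$-convex functions bounded above near $\bar x$, they treated general Banach spaces and located the linear radius up to a factor $\gamma_C$ depending on the cone.

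Later, Zheng [15] derived stability from a Slater condition on tangent derivatives, with a converse for composite-convex functions. Zheng and Ng [17] showed that metric regularity or strong subregularity of a multifunction between Asplund spaces makes subregularity stable under small calm subsmooth perturbations, and proved a converse for convex multifunctions. The radius theorems of [3, 6] apply to general multifunctions, with perturbation classes that are not defined by subsmoothness.

We determine the radius for the perturbation class of [16, Thm. 4.7]. The spaces are arbitrary, and $F$ is $w$-quasi-subsmooth at the single point $\bar x$.

* If $C$ is sequentially normally compact, the radius is $d(0,\operatorname{bd}\partial_CF(\bar x))$. For any other cone and calm $F$, the error bound is stable only when it is strong (Theorem 4.1 and Corollary 4.2).
* If $\operatorname{int}C\ne\emptyset$, or more generally if the constant $\sigma_C$ of Section 2 is positive, the perturbed moduli are uniformly bounded and the factor $\gamma_C$ disappears from the linear radius (Theorem 4.4). The estimate of the moduli is optimal when $Y$ is separable or reflexive (Proposition 4.5).
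* For the smaller class of quasi-subsmooth perturbations we characterize stability for all cones, provided $F$ is $C$-convex, or is quasi-subsmooth with $\partial_CF(\bar x)\neq\emptyset$ (Theorem 4.6). For conic inequalities, this gives a nonconvex counterpart of the converse in [17].

Section 2 collects dual tools and Section 3 constructs the perturbations. Rank-one perturbations are classical in radius theorems [4, 10]. Destroying subregularity by bumps that accumulate at the reference point is an idea from [5, 6]. The new ingredient here is to build the bumps along a weak\*-null sequence, so that the Clarke tangent cone is unchanged.

## 2. Preliminaries

We use the conventions $\inf\emptyset=1/0=\infty$ and $1/\infty=0$. Closed unit balls are written $B_X$, $B_{X^*}$, and so on. The space $X\times Y$ carries the sum norm, and $x^*\otimes v$ denotes the operator $\langle x^*,\cdot\rangle v$. Put
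$$C^+=\{y^*\in Y^*:\ y^*\ge0\text{ on }C\},\qquad\mathcal I=\{y^*\in C^+:\|y^*\|=1\}.$$
Let $\Upsilon$ be the class of functions $F:X\to Y^\bullet$ with $\bar x\in\operatorname{dom}F$ whose epigraph
$$E_F=\{(x,y):x\in\operatorname{dom}F,\ y\in F(x)+C\}$$
is closed. Such an $F$ is *$C$-convex* if $E_F$ is convex.

All our notions are translation invariant, so **in formulas and proofs we take $\bar x=0$ and let all functions vanish there**. Write $\varrho_F(x)=d(F(x),-C)$, with $\varrho_F=\infty$ off $\operatorname{dom}F$, and
$$s(F)=\liminf_{0\ne x\to0}\frac{\varrho_F(x)}{\|x\|}.$$
Then $F$ has a strong error bound if and only if $s(F)>0$. Moreover,
$$s(F)>0\ \Rightarrow\ \tau(F)=1/s(F),\qquad s(G)\ge s(F)-\|G-F\|_{\bar x}.\tag{2.1}$$

With $N$ denoting the Clarke normal cone, set as in [16]
$$D^*F(x)(y^*)=\{x^*:(x^*,-y^*)\in N(E_F,(x,F(x)))\},\qquad\partial_CF(\bar x)=D^*F(\bar x)(\mathcal I).$$
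We abbreviate $D^*F(\bar x)$ to $D^*F$. Its graph is a weak\*-closed convex cone. Since $E_F+(\{0\}\times C)\subset E_F$, any normal $(x^*,-y^*)$ to $E_F$ has $y^*\in C^+$.

Let $T_F$ be the Clarke tangent cone to $E_F$ at the origin. Then
$$(u,w)\in T_F\ \Rightarrow\ d(t(u,w),E_F)=o(t)\quad(t\downarrow0).\tag{2.2}$$
Hence a continuous positively homogeneous function that is nonnegative on $E_F$ near the origin is nonnegative on $T_F$. Define
$$\alpha(F)=d(0,\partial_CF(\bar x)),\qquad\beta(F)=\sup\{r\ge0:\ rB_{X^*}\subset D^*F(B_{Y^*})\}.$$

**Lemma 2.1.** *Let $p$ be continuous and sublinear on $X\times Y$, with $p\ge0$ on $T_F$. Then there are $y^*$ and $x^*\in D^*F(y^*)$ such that $\langle y^*,w\rangle-\langle x^*,u\rangle\le p(u,w)$ for all $(u,w)$.*

*Proof.* The function $q(z)=\inf_{k\in T_F}p(z+k)$ is sublinear, satisfies $-p(-z)\le q(z)\le p(z)$, and is nonpositive on $-T_F$. Take a linear minorant of $q$ by the Hahn–Banach theorem. □

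**Lemma 2.2.** *Let $F\in\Upsilon$.*

(i) *$\beta(F)=\inf\{\|w\|:(u,w)\in T_F,\ \|u\|=1\}$. In particular, $s(F)\le\beta(F)$.*

(ii) *If $\alpha(F)>0$, then $\beta(F)\le\alpha(F)$.*

(iii) *If $0\in\partial_CF(\bar x)$, then $\partial_CF(\bar x)=D^*F(B_{Y^*})$.*

*Proof.* (i) If $rB_{X^*}\subset D^*F(B_{Y^*})$, then $r\|u\|\le\|w\|$ on $T_F$. Conversely, if this inequality holds and $\|x^*\|\le r$, apply Lemma 2.1 to $\|w\|-\langle x^*,u\rangle$. The last assertion follows from (2.2).

(ii) Suppose $0<\alpha(F)<r<\beta(F)$. Take $y^*\in\mathcal I$ and $x^*\in D^*F(y^*)$ with $\|x^*\|<r$. There is $z^*$ with $-x^*\in D^*F(z^*)$ and $\|z^*\|\le\|x^*\|/r<1$. Then $0\in D^*F(y^*+z^*)$ and $y^*+z^*\ne0$, contrary to $\alpha(F)>0$.

(iii) Let $0\in D^*F(y_0^*)$ with $y_0^*\in\mathcal I$, and let $x^*\in D^*F(y^*)$ with $\|y^*\|\le1$. Then $x^*\in D^*F(y^*+\lambda y_0^*)$ for all $\lambda\geq0$. For some such $\lambda$ the argument has norm one. □

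Call $g:X\to Y$ *negligible* if it is Lipschitz, $g(x)=o(\|x\|)$, and
$$\lim_{x\to0,\ t\downarrow0}\frac{g(x+tu)-g(x)}t=0\quad\forall u\in X.$$

**Lemma 2.3.** *Let $F\in\Upsilon$, let $A:X\to Y$ be bounded and linear, and let $g$ be negligible. Then $G=F+A+g\in\Upsilon$, $\|G-F\|_{\bar x}\le\|A\|$, and*
$$T_G=\{(u,w+Au):(u,w)\in T_F\},\qquad D^*G(y^*)=D^*F(y^*)+A^*y^*.$$

*Proof.* Put $h=A+g$. The homeomorphism $(x,y)\mapsto(x,y+h(x))$ carries $E_F$ onto $E_G$. Also,
$$\frac{h(x_n+t_nu_n)-h(x_n)}{t_n}\to Au\quad\text{whenever }x_n\to0,\ t_n\downarrow0,\ u_n\to u.$$
The sequential definition of the Clarke tangent cone gives "$\supset$" in the first formula, and using $-h$ gives "$\subset$". Taking polars gives the second formula. □

In particular, $\alpha(F+A)$ and $\beta(F+A)$ are, when finite, $1$-Lipschitz functions of $A$.

The next lemma develops the Ekeland argument of [16, Lem. 4.3]. We use four facts from [1, Props. 2.1.5, 2.3.3, 2.4.2, 2.4.3]. Here $\partial$ is the Clarke subdifferential and $d_E$ is the distance to a closed set $E$.

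* If an $L$-Lipschitz function $f$ attains its minimum over $E$ at $e$, then $e$ minimizes $f+Ld_E$.
* $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$ for Lipschitz functions.
* $\partial d_E(e)\subset N(E,e)$ for $e\in E$.
* If $e_n\to e$ and $\zeta_n\in\partial d_E(e_n)$, then all weak\* cluster points of $\{\zeta_n\}$ lie in $\partial d_E(e)$.

**Lemma 2.4.** *Let $G\in\Upsilon$, $a>0$, $\tau(G)>1/a$, $L\ge\max\{a,2\}$ and $0<\eta<1$. There is $(x,z)\in E_G$ with $\|x\|+\|z\|<\eta$ such that each of the following conditions is satisfied by some pair $(x^*,y^*)\in aB_{X^*}\times C^+$ with $|\|y^*\|-1|\le\eta$:*

(i) *$(x^*,-y^*)\in L\,\partial d_{E_G}(x,z)$;*

(ii) *$x^*\in D^*G(x)(y^*)$ and $\langle y^*,G(x)\rangle=\langle y^*,z\rangle$.*

*Proof.* There is $(p,q)\in E_G$ with $(2+a)\|p\|<\eta$ and $\|q\|<a\,d(p,S(G))\le a\|p\|$. Apply Ekeland's principle to $(x',y')\mapsto\|y'\|$ on $E_G$, with the metric given by the norm $a\|x'\|+\eta\|y'\|$. We obtain $(x,z)\in E_G$ with $\|z\|+a\|x-p\|\le\|q\|$ that minimizes
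$$a\|x'-x\|+\psi(y'),\qquad\psi(y'):=\|y'\|+\eta\|y'-z\|,$$
over $E_G$. Then $\|x\|+\|z\|<\eta$ and $x\notin S(G)$, so $z\ne0$. Hence each $y^*\in\partial\psi(z)$ has $|\|y^*\|-1|\le\eta$. Penalization and the sum rule give (i).

For (ii), let $\tilde\psi(y)=\inf_{c\in C}\psi(y+c)$, a convex $2$-Lipschitz function. Then $\tilde\psi(G(x))=\psi(z)$, and $(x,G(x))$ minimizes $a\|x'-x\|+\tilde\psi(y')$ over $E_G$. As before, there are $y^*\in\partial\tilde\psi(G(x))\cap C^+$ and $x^*\in D^*G(x)(y^*)\cap aB_{X^*}$. For all $y$,
$$\psi(y)\ge\tilde\psi(y)\ge\psi(z)+\langle y^*,y-G(x)\rangle.$$
Setting $y=z$ and using $z-G(x)\in C$ gives $\langle y^*,z-G(x)\rangle=0$. Hence $y^*\in\partial\psi(z)$. □

The cone $C$ is *sequentially normally compact* (SNC) if $\mathcal I$ contains no weak\*-null sequence (cf. [12]). Put
$$\sigma_C=\inf_{\{y_n^*\}\subset\mathcal I}\ \sup\{\|y^*\|:\ y^*\text{ is a weak}^*\text{ cluster point of }\{y_n^*\}\}.$$
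If $\sigma_C>0$, then $C$ is SNC. The converse holds when $Y$ is separable or reflexive. Indeed, $\sigma_C=0$ puts $0$ in the weak\* closure of $\mathcal I$, and for such $Y$ this closure is the sequential one.

Let $\gamma_C$ be the supremum of the radii of balls in $C$ centered at unit vectors; this is the constant used in [16]. If $B(e,\gamma)\subset C$, then $\langle y^*,e\rangle\ge\gamma$ on $\mathcal I$, so $\sigma_C\ge\gamma_C$. If $\dim Y<\infty$, then $\sigma_C=1$ for every cone. By comparison, $\gamma_C=n^{-1/2}$ for the Euclidean orthant in $\mathbb R^n$.

The following is a variant of the point criteria for regularity in [8, 12].

**Lemma 2.5.** *Let $C$ be SNC, $G\in\Upsilon$ and $\alpha(G)>0$. Then $\tau(G)<\infty$. If $\sigma_C>0$, then $\tau(G)\le1/(\sigma_C\alpha(G))$.*

*Proof.* Suppose $\tau(G)=\infty$. Apply Lemma 2.4(i) with $a=\eta=1/n$ and $L=2$. This gives $x_n^*\to0$ and $y_n^*\in C^+$ with $\|y_n^*\|\to1$. Since $C$ is SNC, $\{y_n^*\}$ has a weak\* cluster point $y^*\ne0$. Then $(0,-y^*)\in2\partial d_{E_G}(0,0)$, so $0\in D^*G(y^*)$, a contradiction.

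Now suppose $\tau(G)>1/a$ and $0<\sigma<\sigma_C$. The same argument with $a$ fixed and $L=\max\{a,2\}$ gives $x^*\in D^*G(y^*)$ with $\|x^*\|\le a$ and $\|y^*\|>\sigma$. Thus $a\ge\sigma\alpha(G)$, and the estimate follows. □

## 3. Perturbations of quasi-subsmooth functions

**Definition 3.1** ([16]). A function $F\in\Upsilon$ is *quasi-subsmooth* at $\bar x$ if for all $\varepsilon,M>0$ there is $\delta>0$ such that
$$\langle x^*,u-x\rangle\le\langle y^*,F(u)-F(x)\rangle+\varepsilon\|u-x\|\tag{3.1}$$
for all $u,x\in B(\bar x,\delta)\cap\operatorname{dom}F$, $y^*\in\mathcal I$ and $x^*\in D^*F(x)(y^*)\cap MB_{X^*}$. It is *$w$-quasi-subsmooth* at $\bar x$ if this is required only for $x=\bar x$. The two classes are denoted by $\mathcal{QS}\subset\mathcal{QS}^w$.

All $C$-convex members of $\Upsilon$ belong to $\mathcal{QS}$. By Lemma 2.3, $\mathcal{QS}^w$ is preserved by adding bounded linear and negligible maps. The linear case of that lemma applies at every point, so $\mathcal{QS}$ is preserved by adding bounded linear maps.

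For $F\in\mathcal{QS}^w$ and $M>0$, there is a function $\omega_M\ge0$ with $\omega_M(t)\to0$ as $t\downarrow0$ such that, for small $t$,
$$\langle y^*,F(x)\rangle\ge\langle x^*,x\rangle-t\,\omega_M(t)\tag{3.2}$$
whenever $x\in tB_X\cap\operatorname{dom}F$, $y^*\in\mathcal I$ and $x^*\in D^*F(y^*)\cap MB_{X^*}$.

We say that $F$ is *calm from below* at $\bar x$ if, for some $L>0$, it is finite and satisfies $d(F(x),C)\le L\|x\|$ near $\bar x$. Calm functions $X\to Y$, and in particular locally Lipschitz ones, have this property.

**Proposition 3.2.** *Let $F\in\mathcal{QS}^w$.*

(i) *If $\partial_CF(\bar x)\ne\emptyset$ or $F$ is $C$-convex, then $s(F)=\beta(F)$.*

(ii) *If $F$ is calm from below, then $\partial_CF(\bar x)\ne\emptyset$. If in addition $C$ is not SNC, then $\partial_CF(\bar x)$ contains a weak\*-null sequence.*

(iii) *$\alpha(F)\ge\alpha(H)-\|F-H\|_{\bar x}$ for all $H\in\Upsilon$ with $\|F-H\|_{\bar x}<\infty$* (cf. [16, Prop. 3.9]).

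*Proof.* (i) We need only prove $s(F)\ge\beta(F)$. In the convex case this follows from $E_F\subset T_F$ and Lemma 2.2(i).

Otherwise fix $y_0^*\in\mathcal I$, $x_0^*\in D^*F(y_0^*)$, $0<r<\beta(F)$ and $0<\eta<1$. Given $x^*\in rB_{X^*}$, choose $y^*\in B_{Y^*}$ with $x^*\in D^*F(y^*)$. Choose $\lambda\in\{0,2\eta\}$ with $\|y^*+\lambda y_0^*\|\ge\eta$. Apply Definition 3.1, with $\varepsilon=\eta$ and $M=(r+2\|x_0^*\|)/\eta$, to the pair $(x^*+\lambda x_0^*,\,y^*+\lambda y_0^*)$ after normalizing it. On a neighborhood of $0$ independent of $x^*$, we get
$$\langle x^*+\lambda x_0^*,x\rangle\le(1+2\eta)\varrho_F(x)+3\eta\|x\|.$$
Taking the supremum over $x^*$ gives $(1+2\eta)s(F)\ge r-2\eta\|x_0^*\|-3\eta$. Let $\eta\downarrow0$ and $r\uparrow\beta(F)$.

(ii) For $y^*\in\mathcal I$, the function $\langle y^*,w\rangle+L\|u\|$ is nonnegative on $E_F$ near the origin. By Lemma 2.1, $D^*F(y^*)\cap LB_{X^*}\neq\emptyset$.

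Now let $\{y_n^*\}\subset\mathcal I$ be weak\*-null and take $x_n^*\in D^*F(y_n^*)\cap LB_{X^*}$. For a unit vector $u$ and small $t$, (3.2) at $x=tu$ gives $\limsup_n\langle x_n^*,u\rangle\le\omega_L(t)$. Hence $\{x_n^*\}$ is weak\*-null.

(iii) Let $y^*\in\mathcal I$, $x^*\in D^*F(y^*)$ and $\ell>\|F-H\|_{\bar x}$. By (3.2), the function $\langle y^*,w\rangle-\langle x^*,u\rangle+\ell\|u\|$ is nonnegative on $E_H$ near the origin. By Lemma 2.1, $D^*H(y^*)$ contains a point within distance $\ell$ of $x^*$. □

The next proposition is the main construction.

**Proposition 3.3.** *Let $F\in\mathcal{QS}^w$, and let $\{x_n^*\}\subset\partial_CF(\bar x)$ converge weak\* to $x^*$. Suppose that there are nonzero $a_n\to0$ with*
$$\varrho_F(a_n)+|\langle x^*,a_n\rangle|=o(\|a_n\|).$$
*Then $\tau(F+g)\ge1/\|x^*\|$ for some negligible $g$.*

*In particular, if $s(F)=0$ and $\partial_CF(\bar x)$ contains a weak\*-null sequence, then $\tau(F+g)=\infty$ for some negligible $g$.*

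*Proof.* Take $y_n^*\in\mathcal I$ with $x_n^*\in D^*F(y_n^*)$. By uniform boundedness, $M:=1+\sup_n\|x_n^*\|<\infty$. Put $z_n^*=x_n^*-x^*$ and $t_n=\|a_n\|$.

Passing to a subsequence of $\{a_n\}$, we may assume that $t_{n+1}<t_n/3$ and that there are $\delta_n\in(0,1)$ with $\delta_n\to0$ such that, for $e_n:=\delta_n^2t_n$,
$$\varrho_F(a_n)+|\langle x^*,a_n\rangle|+2t_n\omega_M(2t_n)\le\delta_ne_n.\tag{3.3}$$
Now keep $\{a_n\}$ fixed and pass to a subsequence of $\{(x_n^*,y_n^*)\}$ to arrange $|\langle z_n^*,a_n\rangle|\le\delta_ne_n$. Choose $w_n\in Y$ with $\langle y_n^*,w_n\rangle=1$ and $\|w_n\|\le1+\delta_n$. Define
$$\phi_n(x)=\min\Big\{e_n+[-\langle z_n^*,x\rangle]_+,\ \ \delta_n\big[\tfrac{t_n}2-\|x-a_n\|\big]_+\Big\},\qquad g=\sum_n\phi_nw_n.$$

We first check that $g$ is negligible. The function $\phi_n$ vanishes outside $B_n=B(a_n,t_n/2)$, and these balls are pairwise disjoint. On $B_n$ we have $\|g(x)\|\le2\delta_n\|x\|$, so $g(x)=o(\|x\|)$. Furthermore,
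$$|\phi_n(x+h)-\phi_n(x)|\le|\langle z_n^*,h\rangle|+\delta_n\|h\|,$$
and at most two indices contribute to $g(x+h)-g(x)$. Thus $g$ is Lipschitz. When $h=tu$, $x\to0$ and $t\downarrow0$, the contributing indices tend to infinity. Since $\langle z_n^*,u\rangle\to0$, the difference quotients of $g$ tend to zero.

Let $G=F+g$ and fix $K>0$ with $K\|x^*\|<1$. For $\|x-a_n\|\le Ke_n$, the first entry in the minimum defining $\phi_n(x)$ is $O(e_n)$. The second is at least $e_n(\frac1{2\delta_n}-K\delta_n)$. So for large $n$ the minimum equals the first entry, $x\in B_n$, and $\|x\|\le2t_n$. For such $x\in\operatorname{dom}F$, (3.2) and (3.3) give
$$\begin{aligned}\langle y_n^*,G(x)\rangle&\ge\langle x^*,x\rangle+\langle z_n^*,x\rangle-2t_n\omega_M(2t_n)+e_n+[-\langle z_n^*,x\rangle]_+\\&\ge(1-K\|x^*\|-\delta_n)e_n>0.\end{aligned}$$
Hence $d(a_n,S(G))\ge Ke_n$. On the other hand,
$$\varrho_G(a_n)\le\delta_ne_n+(1+\delta_n)^2e_n.$$
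Therefore $\tau(G)\ge K$. Let $K\uparrow1/\|x^*\|$. □

**Lemma 3.4.** *Let $F\in\Upsilon$ and $0<\alpha(F)<\varepsilon$. There are $x^*\ne0$, $v\in Y$ and $y^*\in C^+$ with $\|x^*\|\|v\|<\varepsilon$ and $\langle y^*,v\rangle=1$ such that $F_1=F-x^*\otimes v$ satisfies*
$$0\in D^*F_1(y^*),\qquad\inf\{\|w\|:(u,w)\in T_{F_1},\ \langle x^*,u\rangle=-1\}=0.\tag{3.4}$$
*In particular, $0\in\partial_CF_1(\bar x)$ and $\beta(F_1)=0$.*

*Proof.* Choose $y_0^*\in\mathcal I$, $x^*\in D^*F(y_0^*)$ and $v$ with $\langle y_0^*,v\rangle=1$ and $\|x^*\|\|v\|<\varepsilon$. The set $W=\{z^*:x^*\in D^*F(z^*)\}$ is weak\*-closed and bounded by $\|x^*\|/\alpha(F)$. So $\langle\cdot,v\rangle$ attains a maximum $m\ge1$ on $W$, at some $y^*$. Replacing $v$ by $v/m$, we may assume $m=1$. Lemma 2.3 gives $0\in D^*F_1(y^*)$.

Suppose the infimum in (3.4) exceeds some $c>0$. Then $\|w\|+c\langle x^*,u\rangle\ge0$ on $T_{F_1}$. By Lemma 2.1 there is $z^*$ with $-cx^*\in D^*F_1(z^*)$, that is,
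$$(\langle z^*,v\rangle-c)x^*\in D^*F(z^*).$$
Take $\lambda>0$ so large that $\mu:=\lambda+\langle z^*,v\rangle-c>0$. Then $(z^*+\lambda y^*)/\mu\in W$. Its value at $v$ is $1+c/\mu>1$, a contradiction.

Finally, $\langle x^*,u\rangle=-1$ forces $\|u\|\ge1/\|x^*\|$, so $\beta(F_1)=0$ by Lemma 2.2(i). □

To treat linear perturbations, define
$$\mathcal R_1(F)=\inf\Big\{\varepsilon>0:\ \sup\{\tau(F+A):\|A\|\le\varepsilon,\ \operatorname{rank}A\le1\}=\infty\Big\}$$
and
$$\kappa(F)=\limsup_{t\downarrow0}\ \frac1t\ \inf_{y^*\in\mathcal I}\ \sup\{-\langle y^*,F(x)\rangle:x\in tB_X\cap\operatorname{dom}F\}.$$
The number $\kappa(F)$ is a convexified rate of openness. It is positive, for instance, when $F(\cdot)+C$ is metrically regular at the reference point. From the definition and (3.2),
$$\kappa(G)\ge\kappa(F)-\|G-F\|_{\bar x},\qquad\kappa(F)\le\alpha(F)\ \text{ for }F\in\mathcal{QS}^w.\tag{3.5}$$

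**Proposition 3.5.** *Let $F\in\mathcal{QS}^w$.*

(i) *If $\alpha(F)>0$, then $\mathcal R_1(F)\le\alpha(F)$.*

(ii) *If $s(F)=\beta(F)>0$, then $\mathcal R_1(F)\le\beta(F)$.*

(iii) *If $\kappa(F)=\beta(F)=0$, then $\mathcal R_1(F)=0$. If also $v\in\operatorname{int}C$, operators with range in $\mathbb Rv$ suffice.*

*Proof.* (i) Let $\varepsilon>\alpha(F)$ and use the objects of Lemma 3.4. For $\lambda>0$ put $G=F_1-\lambda x^*\otimes v$. By (3.2), $\langle y^*,F_1(x)\rangle\ge-o(\|x\|)$. Hence $\langle x^*,x\rangle\ge-o(\|x\|)$ for $x\in S(G)$.

Let $(u,w)\in T_{F_1}$ with $\langle x^*,u\rangle=-1$. Then $(u,w+\lambda v)\in T_G$, so there are $x_t=tu+o(t)$ with $\varrho_G(x_t)\le t\|w+\lambda v\|+o(t)$. Since $0\in S(G)$, only points of norm $O(t)$ matter in $d(x_t,S(G))$. Thus
$$\|x^*\|\,d(x_t,S(G))\ge t-o(t).$$
By (3.4), $\|w\|$ can be arbitrarily small, so $\tau(G)\ge1/(\lambda\|x^*\|\|v\|)$. For small $\lambda$ the operator $(1+\lambda)x^*\otimes v$ has norm less than $\varepsilon$. Let $\lambda\downarrow0$.

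(ii) Let $0<\eta<\beta:=\beta(F)<\infty$. Take $(u,w)\in T_F$ with $\|u\|=1$ and $\beta\le\|w\|<\beta+\eta$. Take a unit functional $u^*$ with $\langle u^*,u\rangle=1$, and put $A=-(\beta-\eta)\,u^*\otimes w/\|w\|$. Then
$$\eta\le s(F+A)\le\beta(F+A)\le\|w+Au\|<2\eta.$$
So $\tau(F+A)>1/(2\eta)$ by (2.1).

(iii) There are $t_n\downarrow0$, $\lambda_n\downarrow0$ and $y_n^*\in\mathcal I$ such that $\langle y_n^*,F(x)\rangle\ge-\lambda_nt_n$ on $t_nB_X\cap\operatorname{dom}F$. By the uniform boundedness principle, there is a unit vector $v$ with $\langle y_n^*,v\rangle/\lambda_n\to+\infty$ along a subsequence. Every unit vector in $\operatorname{int}C$ has this property.

Given $\lambda>0$, take $(u,w)\in T_F$ with $\|u\|=1$ and $\|w\|<\lambda$, and take $u^*$ as in (ii). Put $G=F+\lambda u^*\otimes v$. Since $(u,w+\lambda v)\in T_G$, there are $a_n=t_nu/2+o(t_n)$ with $\varrho_G(a_n)\le\lambda t_n$ for large $n$. For $x\in\operatorname{dom}F$ with $\|x-t_nu/2\|\le t_n/4$ and large $n$,
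$$\langle y_n^*,G(x)\rangle\ge t_n\big(\tfrac\lambda4\langle y_n^*,v\rangle-\lambda_n\big)>0.$$
Thus $d(a_n,S(G))\ge t_n/5$ for large $n$, and $\tau(G)\ge1/(5\lambda)$. Let $\lambda\downarrow0$. □

## 4. Main results

The radius of stability of the error bound is
$$\mathcal R(F)=\inf\{\|G-F\|_{\bar x}:\ G\in\mathcal{QS}^w,\ \tau(G)=\infty\}.$$

**Theorem 4.1.** *Let $X,Y$ be Banach spaces, let $C\ne Y$ be a closed convex cone, and let $F\in\mathcal{QS}^w$.*

(i) *Suppose that $\partial_CF(\bar x)$ contains a weak\*-null sequence (possibly constant). Then $\mathcal R(F)=\beta(F)=s(F)$, and*
$$\tau(G)\le\frac1{\beta(F)-\|G-F\|_{\bar x}}\quad\text{for all }G\in\Upsilon\text{ with }\|G-F\|_{\bar x}<\beta(F).\tag{4.1}$$

(ii) *Suppose that $\partial_CF(\bar x)$ contains no such sequence, and that $C$ is SNC or $F$ is calm from below at $\bar x$. Then $\mathcal R(F)=\alpha(F)>0$. If $\sigma_C>0$, then*
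$$\tau(G)\le\frac1{\sigma_C(\alpha(F)-\|G-F\|_{\bar x})}\quad\text{for all }G\in\mathcal{QS}^w\text{ with }\|G-F\|_{\bar x}<\alpha(F).\tag{4.2}$$

*In both cases, for each $\varepsilon>\mathcal R(F)$ there are an operator $A$ with $\operatorname{rank}A\le1$ and $\|A\|<\varepsilon$, and a negligible $g$, such that $F+A+g$ has no error bound at $\bar x$.*

*Proof.* (i) Proposition 3.2(i) and (2.1) give $s(F)=\beta(F)$ and (4.1). Hence $\mathcal R(F)\ge\beta(F)$.

Let $\varepsilon>\beta(F)$. Choose $(u,w)\in T_F$ with $\|u\|=1$ and $\|w\|<\varepsilon$, and a unit functional $u^*$ with $\langle u^*,u\rangle=1$. Put
$$F_\theta=F-\theta\,u^*\otimes w\qquad(0\le\theta\le1).$$
Then $(u,0)\in T_{F_1}$, so $\beta(F_1)=0$. By Proposition 3.3 and $s\le\beta$, it suffices to find $\theta$ such that $\beta(F_\theta)=0$ and $\partial_CF_\theta(\bar x)$ contains a weak\*-null sequence.

Suppose first that $\alpha(F)>0$. Let $x_n^*\in D^*F(y_n^*)$ be weak\*-null, with $y_n^*\in\mathcal I$. Each weak\* cluster point $y^*$ of $\{y_n^*\}$ satisfies $0\in D^*F(y^*)$, and hence is zero. So $\{y_n^*\}$ is weak\*-null. Therefore
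$$x_n^*-\langle y_n^*,w\rangle u^*\in\partial_CF_1(\bar x)$$
is weak\*-null too, and $\theta=1$ works.

Suppose next that $\alpha(F)=0$. By continuity there is a largest $\theta\in[0,1]$ with $\alpha(F_\theta)=0$. If $\theta=1$, then $\beta(F_\theta)=0$. If $\theta<1$, Lemma 2.2(ii) gives $\beta(F_{\theta'})\le\alpha(F_{\theta'})$ for $\theta'>\theta$. Letting $\theta'\downarrow\theta$ again gives $\beta(F_\theta)=0$. In either case $\partial_CF_\theta(\bar x)$ contains a norm-null sequence, as required.

(ii) There is no norm-null sequence in $\partial_CF(\bar x)$, so $\alpha(F)>0$. By Proposition 3.2(ii), $C$ is SNC under either hypothesis. If $G\in\mathcal{QS}^w$ and $\|G-F\|_{\bar x}<\alpha(F)$, then Proposition 3.2(iii) gives
$$\alpha(G)\ge\alpha(F)-\|G-F\|_{\bar x}>0.$$
Lemma 2.5 now yields $\mathcal R(F)\ge\alpha(F)$ and (4.2).

Conversely, let $\varepsilon>\alpha(F)$. Lemma 3.4 provides a rank-one $A$ with $\|A\|<\varepsilon$, $0\in\partial_C(F+A)(\bar x)$ and $s(F+A)=0$. Apply Proposition 3.3 to $F+A$. □

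**Corollary 4.2.** *Let $F\in\mathcal{QS}^w$.*

(i) *If $C$ is SNC, then $\mathcal R(F)=d(0,\operatorname{bd}\partial_CF(\bar x))$.*

(ii) *If $C$ is not SNC and $F$ is calm from below at $\bar x$, then $\mathcal R(F)=s(F)$. Thus the error bound is stable if and only if it is strong.*

*Consequently, the equivalence*
$$\mathcal R(F)>0\iff0\notin\operatorname{bd}\partial_CF(\bar x)$$
*holds for all $X$ and all $F\in\mathcal{QS}^w$ if and only if $C$ is SNC. Otherwise it fails even for a bounded linear $F$.*

*Proof.* (i) If $0\in\partial_CF(\bar x)$, Lemma 2.2(iii) gives $d(0,\operatorname{bd}\partial_CF(\bar x))=\beta(F)$, and Theorem 4.1(i) applies.

If $0\notin\partial_CF(\bar x)$, this distance is $\alpha(F)$. Moreover, $\partial_CF(\bar x)$ has no weak\*-null sequence, since the associated $y_n^*\in\mathcal I$ would have a nonzero cluster point $y^*$ with $0\in D^*F(y^*)$. So Theorem 4.1(ii) applies.

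(ii) Combine Proposition 3.2(ii) with Theorem 4.1(i).

For the last assertion, take $X=Y\times\mathbb R$ and $F(y,t)=y$. Then $\partial_CF(0)=\mathcal I\times\{0\}$ is at distance $1$ from the origin, whereas $s(F)=0$. □

The additional hypothesis in Theorem 4.1(ii) cannot be dropped.

**Example 4.3.** Let $X=\ell_2\times\mathbb R$, $Y=\ell_2$ and $C=\{0\}$. Put $F(\xi,t)=(n\xi_n)_n$ if $|\xi_n|\le n^{-2}$ for all $n$, and $F(\xi,t)=\infty_Y$ otherwise. The graph of $F$ is closed and convex, and
$$\partial_CF(0)=\{(\xi^*,0)\in\ell_2\times\mathbb R:\ \|(\xi_n^*/n)_n\|=1\}.$$
So $\alpha(F)=1$. Since $\xi^*\mapsto(\xi_n^*/n)_n$ is a compact operator, $\partial_CF(0)$ has no weak\*-null sequence.

Let $v=(n^{-2/3})_n$ and $G(\xi,t)=F(\xi,t)+\lambda tv$ with $\lambda>0$. A solution satisfies $\lambda|t|\le n^{-1/3}$ for all $n$, so $S(G)=\{0\}$. For fixed $N$ and small $t$, take $\xi_n=-\lambda tv_n/n$ for $n\le N$ and $\xi_n=0$ otherwise. Then
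$$\varrho_G(\xi,t)=\lambda|t|\Big(\sum_{n>N}v_n^2\Big)^{1/2}.$$
Hence $s(G)=0$ and $\tau(G)=\infty$ for every $\lambda>0$, so $\mathcal R(F)=0$.

We next turn to uniform bounds on the moduli, which is the form of stability used in [16].

**Theorem 4.4.** *Let $X,Y$ be Banach spaces and $F\in\mathcal{QS}^w$. Assume $\sigma_C>0$; this holds if $\operatorname{int}C\ne\emptyset$, or if $C$ is SNC and $Y$ is separable or reflexive. Then*
$$\mathcal R_1(F)=\mathcal R(F)=d(0,\operatorname{bd}\partial_CF(\bar x)),\tag{4.3}$$
*and the following statements are equivalent.*

(i) *$0\notin\operatorname{bd}\partial_CF(\bar x)$.*

(ii) *There are $L,\delta>0$ with $\tau(G)\le L$ for all $G\in\mathcal{QS}^w$ satisfying $\|G-F\|_{\bar x}<\delta$.*

(iii) *$\tau(F+g)<\infty$ for every negligible $g$.*

(iv) *There are $L,\delta>0$ with $\tau(F+x^*\otimes v)\le L$ whenever $\|x^*\|\|v\|<\delta$.*

*If $\operatorname{int}C\neq\emptyset$, then $v$ in* (iv) *may be fixed as any prescribed point of $\operatorname{int}C$.*

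*Proof.* The second equality in (4.3) is Corollary 4.2(i). Estimates (4.1) and (4.2) give $\mathcal R_1(F)\ge\mathcal R(F)$ and (i)⇒(ii).

If $0\notin\partial_CF(\bar x)$, then $\mathcal R(F)=\alpha(F)>0$, and $\mathcal R_1(F)\le\mathcal R(F)$ by Proposition 3.5(i). If $0\in\partial_CF(\bar x)$, then $\kappa(F)=0$ by (3.5) and $\mathcal R(F)=s(F)=\beta(F)$. The same inequality then follows from Proposition 3.5(ii) or (iii). This proves (4.3).

By Lemma 2.3, (ii) implies (iii) and (iv). If (i) fails, then $0\in\partial_CF(\bar x)$ and $\kappa(F)=s(F)=\beta(F)=0$. Proposition 3.3 shows that (iii) fails. Proposition 3.5(iii) shows that (iv) fails, also with a prescribed $v\in\operatorname{int}C$. □

**Remark.** Theorem 4.4 removes the Asplund and Lipschitz assumptions from [16, Thm. 4.7] and requires only $w$-quasi-subsmoothness at $\bar x$. It also replaces the nonlinear test perturbations of that theorem by linear ones. For convex $F$, the linear radius $\mathcal R_l$ of [16] was placed between $d$ and $d/\gamma_C$, where $d=d(0,\operatorname{bd}\partial_CF(\bar x))$. Theorems 4.1 and 4.4 give $\mathcal R_l=d$.

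For an SNC cone with $\sigma_C=0$, Theorem 4.1(ii) still gives the exact radius, but we claim no uniform bound on the moduli.

The constant in (4.2) cannot be improved.

**Proposition 4.5.** *Let $Y$ be separable or reflexive and let $C$ be SNC. For $F(y,t)=y$ on $Y\times\mathbb R$ and $0\le\varepsilon<1=\alpha(F)$,*
$$\sup\{\tau(G):G\in\mathcal{QS}^w,\ \|G-F\|_{\bar x}\le\varepsilon\}=\frac1{\sigma_C(1-\varepsilon)}.$$

*Proof.* The inequality "$\le$" is (4.2). Let $\sigma>\sigma_C$. Since $B_{Y^*}$ is weak\* sequentially compact, some sequence $\{y_n^*\}\subset\mathcal I$ converges weak\* to a point $y^*$ with $\|y^*\|<\sigma$. Apply Proposition 3.3 to $(1-\varepsilon)F$, with $x_n^*=((1-\varepsilon)y_n^*,0)$ and $a_n=(0,1/n)$. It gives a negligible $g$ with
$$\tau((1-\varepsilon)F+g)\ge\frac1{\sigma(1-\varepsilon)}.$$
Let $\sigma\downarrow\sigma_C$. □

Finally we consider perturbations in the smaller class $\mathcal{QS}$. Here no compactness of the cone is needed.

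**Theorem 4.6.** *Let $X,Y$ be Banach spaces and let $C\ne Y$ be any closed convex cone. Let $F\in\mathcal{QS}$ be $C$-convex or satisfy $\partial_CF(\bar x)\ne\emptyset$, and put $\rho=\max\{\kappa(F),s(F)\}$. The following statements are equivalent.*

(i) *$\rho>0$.*

(ii) *There are $L,\delta>0$ with $\tau(G)\le L$ for all $G\in\mathcal{QS}$ satisfying $\|G-F\|_{\bar x}<\delta$.*

(iii) *$\mathcal R_1(F)>0$.*

*Moreover, $\tau(G)\le1/(\rho-\|G-F\|_{\bar x})$ for all $G\in\mathcal{QS}$ with $\|G-F\|_{\bar x}<\rho$, and*
$$\mathcal R_1(F)=\begin{cases}\alpha(F)&\text{if }\kappa(F)>0,\\ s(F)&\text{if }\kappa(F)=0.\end{cases}\tag{4.4}$$
*The radius $\mathcal R_1(F)$ does not change if all compact operators are admitted in its definition.*

*Proof.* Let $G\in\mathcal{QS}$ and $\tau(G)>1/a$. Lemma 2.4(ii), after normalization, gives $x_n\to0$, $y_n^*\in\mathcal I$ and $x_n^*\in D^*G(x_n)(y_n^*)$ with
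$$\limsup_n\|x_n^*\|\le a,\qquad\langle y_n^*,G(x_n)\rangle\to0.$$
By (3.1), for each $\varepsilon>0$ there are $\delta>0$ and $r_n\to0$ such that, for large $n$,
$$\langle y_n^*,G(x)\rangle\ge\langle x_n^*,x\rangle-\varepsilon\|x\|-r_n\quad\forall x\in B(0,\delta)\cap\operatorname{dom}G.\tag{4.5}$$
It follows that $\kappa(G)\le a$. Thus $\tau(G)\le1/\kappa(G)$. Together with (2.1) and (3.5), this proves the stated estimate and (i)⇒(ii). The implication (ii)⇒(iii) is immediate, and (iii)⇒(i) will follow from (4.4).

Suppose $\kappa(F)=0$. Since $s(F)=\beta(F)$ by Proposition 3.2(i), Proposition 3.5(ii) and (iii) give $\mathcal R_1(F)\le s(F)$. The reverse inequality follows from (2.1), even when all bounded operators are admitted.

Suppose $\kappa(F)>0$. Then $\alpha:=\alpha(F)>0$ by (3.5), and $\mathcal R_1(F)\le\alpha$ by Proposition 3.5(i). Let $A$ be compact with $\|A\|<\alpha$, put $G=F+A$, and suppose $\tau(G)>1/a$.

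Pass to a subnet along which the pairs $(x_n^*,y_n^*)$ in (4.5) converge weak\* to some $(x^*,y^*)$. By compactness of $A$, we have $A^*y_n^*\to A^*y^*$ in norm. Taking limits in (4.5) and using (2.2) gives $x^*\in D^*G(y^*)$. Hence $x^*-A^*y^*\in D^*F(y^*)$, and so
$$\|y^*\|\le\frac a{\alpha-\|A\|}.$$
Subtracting $\langle A^*y_n^*,x\rangle$ from both sides of (4.5) now yields
$$\kappa(F)\le a+\|A\|\|y^*\|\le\frac a{1-\|A\|/\alpha}.$$
Therefore
$$\tau(F+A)\le\frac1{\kappa(F)\,(1-\|A\|/\alpha)}.$$
This bound is uniform over compact $A$ with $\|A\|\le\varepsilon<\alpha$, which completes the proof. □

**Remark.** The two perturbation classes can give opposite answers. For the identity on $\ell_2$ with its positive cone, $\kappa(F)=1$ and $s(F)=0$. By Theorem 4.6, the error bound survives every quasi-subsmooth perturbation of size less than $1$. By Theorem 4.1, it is destroyed by $w$-quasi-subsmooth perturbations of arbitrarily small size.
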